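\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{ndef}{Definition}
\newtheorem{nrem}{Remark}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\RNA}{R_{\mathrm{NA}}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}

\title{Third-Order Coding Rates of Faster-than-Nyquist and Optimal
Time-Limited Signaling in White Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
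\maketitle

\begin{abstract}
The known converse and achievability bounds for faster-than-Nyquist (FTN)
signaling at time-bandwidth product $\Omega$ assume different input
constraints and have different second-order terms. This paper gives matching
bounds for the complex white Gaussian noise channel. For uncorrelated
unit-variance symbols obeying one quadratic constraint per codeword, and for
bounded subchannel signal-to-noise ratios (SNRs), the normal approximation
gives the logarithm of the optimal code size to within a constant, uniformly
in the pulse and the signaling rate. We then optimize over all time-limited
waveforms under per-codeword limits on total and out-of-band energy. At fixed
SNR, error probability and positive out-of-band tolerance, we find the
logarithm of the optimal code size up to $O(1)$ as $\Omega\to\infty$. The
coefficient of $\ln\Omega$ is $\frac12-\ln^2(1+s)/(2\pi^2)$, where $s$ is the
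in-band SNR, in place of the usual $\frac12$. Precoded FTN with a fixed
time-limited pulse of bounded variation and no in-band spectral zero comes
within $O(1)$ nats of this optimum if and only if its acceleration factor is
$O(1/\Omega)$. For the uncorrelated codes above, the best pulse and signaling
rate lose $\Theta(\sqrt\Omega)$ nats, and the best pulse length is of order
$\sqrt\Omega$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{aster}-than-Nyquist (FTN) signaling places pulses closer
together than orthogonality allows, and so turns the excess bandwidth of a
pulse into data rate \cite{rusek}. It is attractive for short packets, where
few signal dimensions are available. The relevant limit there is the maximum
channel coding rate (MCCR) at a given block error rate (BLER).

For the discrete-time Gaussian channel of blocklength $n$, the logarithm of the
optimal code size is known up to $O(1)$, and its third-order term is
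$\frac12\ln n$ \cite{ppv,tantom}. Third-order results for a fixed number of
parallel channels appear in \cite{tantom,erseghe}, and the dispersion of
Gaussian channels with intersymbol interference was found in \cite{ppvgauss}.
Normal approximations for FTN at a fixed blocklength were derived in
\cite{msw}, and random-coding bounds for pilot-assisted FTN in \cite{kislal}.
In continuous time, Wyner \cite{wyner} found the capacity for time-limited
signals with a prescribed fraction of out-of-band (OOB) energy. Jaffal and
Abou-Faycal \cite{jaffal} used prolate spheroidal wave functions (PSWFs) to
bound the rates of time-limited codewords sent through an ideal filter. In
that model they bounded the loss in degrees of freedom by a logarithm.

The closest work is that of Kim \cite{kim}, who compares FTN systems at a fixed
time-bandwidth product (TBP) $\Omega$. Its central result is a normal
approximation $\RNA$ of the MCCR. The converse $R\le\RNA+O(1/\Omega)$ is proved
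there for symbols of constant modulus in the channel eigenbasis. The
achievability bound uses independent Gaussian symbols; it has a larger
dispersion and no logarithmic term. The same approximation serves in
\cite{kim} as a benchmark for PSWF signaling, and the distance of FTN from this
benchmark is examined numerically. It is therefore left open whether $\RNA$ is
achievable, what the optimum over all waveforms is, and how closely FTN can
approach it.

We answer the first question in Theorem~\ref{thm:na}. Neither constraint of
\cite{kim} makes $\RNA$ the MCCR (Remark~\ref{rem:constraints}), so we use an
intermediate one, which keeps a single weighted sum of the constant-modulus
conditions. Our converse covers a larger class of codes than the converse of
\cite{kim}, and our construction meets stricter constraints than the random
code of \cite{kim}. For bounded subchannel signal-to-noise ratios (SNRs), the
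two bounds agree to within $O(1/\Omega)$, however many subchannels there are.

This uniformity lets us pass to the waveform channel.
Theorem~\ref{thm:opt} determines its MCCR to within $O(1/\Omega)$ under
per-codeword energy and OOB constraints. The third-order coefficient depends on
the SNR and is negative when the in-band SNR exceeds about $13.5$~dB.
Theorem~\ref{thm:rate} finds the signaling rate at which precoded FTN reaches
this optimum, for a fixed pulse of bounded variation with no in-band spectral
zero. Theorem~\ref{thm:pulse} shows that $\RNA$, maximized over time-limited
pulses that meet the OOB tolerance and over signaling rates, falls short of
the optimum by order $\Omega^{-1/2}$. These three theorems concern large
$\Omega$ with the SNR, the BLER and a positive OOB tolerance held fixed. We do
not evaluate the constants in the remainders.

Section~II describes the model. Section~III states the coding theorems, and
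Section~IV applies them to FTN design. Section~V concludes. The longer proofs
are in the appendices.

\section{Channel Model}

Rates are in nats. We choose units in which the two-sided bandwidth and the
spectral density of the complex white Gaussian noise both equal one. A packet
of TBP $\Omega$ then occupies the time interval $[0,\Omega]$, and the nominal
band is $B=[-\frac12,\frac12]$.

\subsection{Time-bandwidth product and codes}

Fix an SNR $\rho>0$, an OOB tolerance $\epsilon_W\in(0,1)$ and a target BLER
$P_e\in(0,1)$. Let $\Phi=1-Q$ be the standard normal distribution function,
and put
\[
 s=(1-\epsilon_W)\rho,\qquad b=\epsilon_W\rho,\qquad
 g=\frac{s}{1+s},\qquad q=Q^{-1}(P_e).
\]
A waveform $x\in L^2[0,\Omega]$ with Fourier transform $\hat x$ is
\emph{admissible} if
\begin{equation}\label{eq:adm}
 \|x\|^2\le\rho\Omega,\qquad
 \int_{\mathbb R\setminus B}|\hat x(f)|^2\,df\le b\Omega .
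\end{equation}
As in \cite{kim}, the receiver observes the unfiltered waveform in noise.

A \emph{code} has $M$ equiprobable messages, average BLER at most $P_e$, and
rate $R=\Omega^{-1}\ln M$. The encoder and decoder may share randomness, so a
random-coding ensemble counts as a code. The BLER and the symbol moments are
averaged over this randomness, while a constraint on codewords must hold for
every realization. When only codeword constraints are imposed, some
realization is a deterministic code with no larger BLER.

Let $M^\star(\Omega)$ be the largest size of a code with admissible codewords.
Let $M^\star(\Omega;\cS)$ be the largest size when the codewords must also lie
in a subspace $\cS\subset L^2[0,\Omega]$.

The letter $K$ denotes a positive constant that may change from line to line.
Unless stated otherwise, $K$, the constants in $O(\cdot)$, and the meaning of
``large $\Omega$'' depend only on $\rho$, $\epsilon_W$ and $P_e$.

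\subsection{FTN system model and assumptions}

Let $p$ be a real unit-energy pulse supported in $[0,c]$, where $c\le\Omega$.
Let $\Delta=\tau T$ be the symbol spacing, where $T$ is the Nyquist symbol time
and $\tau$ is the acceleration factor. The FTN waveform is
\begin{equation}\label{eq:ftn}
 x(t)=\sqrt{\frac{\rho\Omega}{N}}\sum_{n=0}^{N-1}x_np_n(t),\qquad
 p_n(t)=p(t-n\Delta),\qquad
 N=\Big\lfloor\frac{\Omega-c}{\Delta}\Big\rfloor+1 .
\end{equation}
We borrow the abbreviation \emph{u.i.d.} from \cite{kim} and use it to mean
that the symbol vector $\mathbf x$ has zero mean and identity covariance. A
u.i.d.\ code meets \eqref{eq:adm} on average exactly when
\begin{equation}\label{eq:pulseoob}
 \int_{\mathbb R\setminus B}|\hat p(f)|^2\,df\le\epsilon_W .
\end{equation}
In \emph{precoded} FTN the symbols are unrestricted, and every codeword must be
admissible.

\subsection{Parallel Gaussian channel formulation}

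The shifts $p_n$ are linearly independent, so their Gram matrix
$\mathbf H=\mathbf U\operatorname{diag}(\lambda_n)\mathbf U^T$ is positive
definite. With $\tilde{\mathbf x}=\mathbf U^T\mathbf x$, the channel is
equivalent to
\begin{equation}\label{eq:par}
 y_n=a_n+z_n,\qquad z_n\sim\mathcal{CN}(0,1)\text{ independent},
\end{equation}
where $a_n=\sqrt{\gamma_n}\,\tilde x_n$ and $\gamma_n=\rho\Omega\lambda_n/N$
\cite{kim}. The subchannel SNRs $\gamma_n$ sum to $\rho\Omega$. At most
$c/\Delta+1$ pulses overlap at any time, so $\lambda_n\le c/\Delta+1$ by the
Cauchy--Schwarz inequality. Hence
\begin{equation}\label{eq:Gamma}
 \max_n\gamma_n\le2\rho(c+T)\qquad\text{if }\Omega\ge2c\text{ and }\tau\le1 .
\end{equation}
An expansion in any orthonormal basis of $L^2[0,\Omega]$ also gives
\eqref{eq:par}, now with infinitely many subchannels.

\section{Third-Order Expansions of the MCCR}

\subsection{Normal approximation}

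The approximation of \cite[Proposition~1]{kim} is
\begin{equation}\label{eq:na}
 \Omega\RNA=\sC-q\sqrt{\sV}+\tfrac12\ln\Omega,\qquad
 \sC=\sum_n\ln(1+\gamma_n),\qquad
 \sV=\sum_n\Big(1-\frac1{(1+\gamma_n)^2}\Big).
\end{equation}

\begin{ndef}
An FTN codeword is \emph{balanced} if
\begin{equation}\label{eq:bal}
 \sum_n\frac{\gamma_n}{1+\gamma_n}\big(|\tilde x_n|^2-1\big)\le0 .
\end{equation}
\end{ndef}

Every codeword with $|\tilde x_n|=1$ for all $n$ is balanced, and every
u.i.d.\ code satisfies \eqref{eq:bal} on average.

\begin{thm}[MCCR of FTN]\label{thm:na}
Let $\Omega\ge1$, and let the pulse and the symbol spacing be arbitrary.
\begin{enumerate}
\item[(a)] Every code with balanced codewords has $R\le\RNA+K/\Omega$, where
$K$ depends only on $\rho$ and $P_e$.
\item[(b)] If $\max_n\gamma_n\le\Gamma$, there is a u.i.d.\ code with
$R\ge\RNA-K/\Omega$ whose codewords are all balanced and have energy exactly
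$\rho\Omega$. Here $K$ depends only on $\rho$, $P_e$ and $\Gamma$.
\end{enumerate}
\end{thm}

By \eqref{eq:Gamma}, the MCCR of balanced u.i.d.\ codes with any fixed
time-limited pulse is thus $\RNA+O(1/\Omega)$, uniformly in $0<\tau\le1$, with
a constant that depends on $c$ and $T$. The theorem follows from the two bounds
given next.

\subsection{Converse upper bound}

\begin{prop}[Converse]\label{prop:conv}
Consider \eqref{eq:par} with finitely or countably many subchannels. Let
$\theta_n\in(0,1]$, $u_n=1-\theta_n$ and $\sum_nu_n\le S<\infty$. Put
\[
 \sC=S+\sum_n(-\ln\theta_n-u_n),\qquad \sV=2S-\sum_nu_n^2 .
\]
If every codeword satisfies $\sum_n|a_n|^2<\infty$ and
$\sum_n\theta_n|a_n|^2\le S$, then
\[
 \ln M\le\sC-q\sqrt{\sV}+\tfrac12\ln(1+\sV)+K,
\]
where $K$ depends only on $P_e$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

Without constant modulus, the variance of the information density depends on
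the codeword. We compensate by adapting the reference output law to the
codeword. The use of a family of output laws follows Hayashi \cite{hayashi} and
Tomamichel and Tan \cite{tomtan}.

\subsection{Achievability lower bound}

\begin{prop}[Achievability]\label{prop:ach}
Let $0<\gamma_n\le\Gamma$ for $0\le n<N$, and define $\sC$ and $\sV$ by
\eqref{eq:na}. Let $\cE\subset\mathbb R^N$ be any subspace of dimension at most
$k$. There is a u.i.d.\ code in which every codeword satisfies
$(|\tilde x_n|^2-1)_n\perp\cE$, and
\[
 \ln M\ge\sC-q\sqrt{\sV}+\tfrac12\ln(1+\sV)-K,
\]
where $K$ depends only on $P_e$, $\Gamma$ and $k$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

Ensembles with several cost constraints were used in \cite{scarlett}. The
comparison with a Gaussian output law, and the gain of $\frac12\ln\sV$ from a
sharp pairwise error bound, are modeled on the analysis of spherical codes in
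\cite{molavian,tantom}. Spherical symmetry is not available here. We replace it
by a dimension-free bound on marginal densities \cite{rv,lpp}, which needs no
regularity of the $\gamma_n$ or of $\cE$.

\begin{proof}[Proof of Theorem~\ref{thm:na}]
Let $\theta_n=1/(1+\gamma_n)$ and $S=\sum_nu_n$. The constraint in
Proposition~\ref{prop:conv} is then \eqref{eq:bal}, and its $\sC,\sV$ are those
of \eqref{eq:na}. Since $\sV\le2\rho\Omega$, part (a) follows. For (b), apply
Proposition~\ref{prop:ach} with $\cE$ spanned by $(u_n)$ and $(\gamma_n)$, and
use $\sV\ge\sum_nu_n\ge\rho\Omega/(1+\Gamma)$.
\end{proof}

\begin{nrem}\label{rem:constraints}
For a fixed pulse and a fixed $\tau$, each of the two constraints in \cite{kim}
leads to a first-order rate different from that of \eqref{eq:na}. Constants in
this remark may depend on the pulse and on $\tau$.

Suppose that $|\tilde x_n|=1$ for all $n$. Since $N=O(\Omega)$, by
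\eqref{eq:Gamma} at least $\Omega/K$ of the $\gamma_n$ lie in $[1/K,K]$. On
these subchannels take as reference the law $\bQ_n$ of
$\sqrt{\gamma_n}e^{\jj\phi}+z_n$ with $\phi$ uniform. On the others take
$\mathcal{CN}(0,1+\gamma_n)$. For every codeword the information density has
variance $O(\Omega)$ and mean
$\sC-\sum D(\bQ_n\|\mathcal{CN}(0,1+\gamma_n))$. Each divergence is a positive
continuous function of $\gamma_n$, because $\bQ_n$ is not Gaussian. The
Verd\'u--Han bound \cite{ppv} and Chebyshev's inequality give $R\le\RNA-1/K$
for large $\Omega$.

Suppose instead that only the u.i.d.\ condition is imposed. Send zero with
probability $P_e/2$. Otherwise use Proposition~\ref{prop:ach} with BLER $P_e/2$
and SNRs $\gamma_n/(1-P_e/2)$. This u.i.d.\ code has $R\ge\RNA+1/K$ for large
$\Omega$. This effect of averaged constraints is well known \cite{thesis}, and
it is also why we impose \eqref{eq:adm} on each codeword.
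\end{nrem}

\subsection{The optimum over all time-limited waveforms}

Define
\begin{equation}\label{eq:CV}
 C^\star=\ln(1+s)+b,\qquad V^\star=1-\frac1{(1+s)^2}+2b .
\end{equation}

\begin{thm}[MCCR of the waveform channel]\label{thm:opt}
For fixed $\rho>0$, $\epsilon_W\in(0,1)$ and $P_e\in(0,1)$, as
$\Omega\to\infty$,
\begin{equation}\label{eq:main}
 \boxed{\;\ln M^\star(\Omega)=\Omega C^\star-\sqrt{\Omega V^\star}\,Q^{-1}(P_e)
 +\Big(\frac12-\frac{\ln^2(1+s)}{2\pi^2}\Big)\ln\Omega+O(1).\;}
\end{equation}
\end{thm}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

The constant $C^\star$ is Wyner's capacity \cite{wyner}. The dispersion
$V^\star$ is that of a band-limited channel of SNR $s$ plus that of an
infinite-bandwidth channel \cite{ppvenergy} carrying the OOB energy. The
negative logarithmic term comes from the PSWFs whose energy is split between
the band and its complement. We evaluate it with the determinant formula of
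Basor and Widom \cite{bw}. The coefficient of $\ln\Omega$ changes sign at
$s=e^\pi-1$. Table~\ref{tab:coef} lists some values.

\begin{table}[h]
\centering
\caption{Coefficients in \eqref{eq:main} for $\epsilon_W=10^{-4}$}
\label{tab:coef}
\begin{tabular}{cccr}\toprule
$\rho$ (dB) & $C^\star$ & $V^\star$ & Coefficient of $\ln\Omega$\\ \midrule
0  & 0.693 & 0.750 & $0.476$\\
10 & 2.399 & 0.994 & $0.209$\\
20 & 4.625 & 1.020 & $-0.579$\\
30 & 7.009 & 1.200 & $-1.918$\\ \bottomrule
\end{tabular}
\end{table}

\begin{nrem}
Theorem~\ref{thm:opt} also holds for waveforms band-limited to $B$, with energy
at most $\rho\Omega$ in total and at most $b\Omega$ outside $[0,\Omega]$, when
the receiver observes the whole time axis. As noted in \cite{kim}, the two
models have the same form in their PSWF bases.
\end{nrem}

\section{FTN System Design}

\subsection{Signaling rate}

Let $\cS_{p,\tau}$ be the span of the pulses in \eqref{eq:ftn}. The optimal code
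size of precoded FTN is $M^\star(\Omega;\cS_{p,\tau})$.

\begin{thm}[Required signaling rate]\label{thm:rate}
The following hold for large $\Omega$.
\begin{enumerate}
\item[(a)] Every subspace $\cS\subset L^2[0,\Omega]$ of dimension $N$ satisfies
\[
 \ln M^\star(\Omega)-\ln M^\star(\Omega;\cS)\ge
 \frac{b^2\Omega^2}{5\max\{N,\lceil b\Omega\rceil\}}-K .
\]
\item[(b)] Fix $T$ and a time-limited pulse $p$ of bounded variation such that
$\hat p$ has no zero in $B$. Then, for all $0<\tau\le1$,
\[
 \frac{\tau\Omega}{K}-K\le
 \ln M^\star(\Omega)-\ln M^\star(\Omega;\cS_{p,\tau})\le K(1+\tau\Omega).
\]
In this part $K$ and the threshold on $\Omega$ may also depend on $p$ and $T$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:opt}.
\end{proof}

For such a pulse, precoded FTN attains the first term of \eqref{eq:main} exactly
when $\tau\to0$, and the first two terms exactly when $\tau=o(\Omega^{-1/2})$.
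It attains the whole expansion exactly when $\tau=O(1/\Omega)$. By part (a), any
linear modulation needs at least order $\Omega^2$ dimensions for a bounded
loss, because the OOB energy must be spread thinly. The lower bound carries the
factor $b^2=(\epsilon_W\rho)^2$. It is therefore compatible with the finding in
\cite{kim} that about $\Omega$ symbols suffice for short packets under a strict
OOB tolerance.

\subsection{Time-limited pulse design}

For u.i.d.\ symbols the pulse alone shapes the spectrum. A short pulse cannot
follow the band edges, while a long pulse leaves less time for the symbols. We
allow $p$, $c$ and $\Delta$ to depend on $\Omega$, and measure the loss by
\[
 G=\ln M^\star(\Omega)-\Omega\RNA .
\]

\begin{thm}[Loss without precoding]\label{thm:pulse}
The following hold for large $\Omega$.
\begin{enumerate}
\item[(a)] For every $c\le\Omega$, every pulse satisfying \eqref{eq:pulseoob}
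and every $\Delta>0$,
\[
 G\ge\frac1K\Big(c+\frac{\Omega}{1+c}\Big).
\]
\item[(b)] For $c=\sqrt\Omega$ and $\Delta=1/(4c)$, there is a pulse satisfying
\eqref{eq:pulseoob} with $\max_n\gamma_n\le2s$ and $G\le K\sqrt\Omega$.
\end{enumerate}
\end{thm}
\begin{proof}
See Appendix~\ref{app:pulse}.
\end{proof}

By Theorem~\ref{thm:na}, the best balanced u.i.d.\ system satisfying
\eqref{eq:pulseoob} thus carries $\ln M^\star(\Omega)-\Theta(\sqrt\Omega)$ nats.
Any such system with a loss of this order has $c=\Theta(\sqrt\Omega)$. Within
this class, pulse design recovers the capacity $C^\star$ but cannot recover the
second-order term of \eqref{eq:main}.

\section{Conclusion}

For balanced u.i.d.\ codes with bounded subchannel SNRs, the normal
approximation of FTN is exact up to a bounded number of nats. The optimum over
all admissible waveforms has the expansion \eqref{eq:main}, whose logarithmic
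term depends on the SNR. For the pulses of Theorem~\ref{thm:rate}, precoded FTN
attains that expansion at a sufficiently high signaling rate. Balanced
u.i.d.\ FTN loses order $\sqrt\Omega$ nats even with the best pulse. The sharp
constant in this loss remains open, as does the regime in which $\epsilon_W$
tends to zero with $\Omega$.

\appendices

\section{Proof of Proposition \ref{prop:conv}}\label{app:conv}

Let $\bP_a$ be the output law of \eqref{eq:par} for the input $a\in\ell^2$. For
$\theta_n\in(0,1]$ with summable $u_n=1-\theta_n$, let
$\bQ_\theta=\prod_n\mathcal{CN}(0,1/\theta_n)$ and
$\imath_\theta(a;y)=\ln(d\bP_a/d\bQ_\theta)(y)$. Under $\bP_a$,
\[
 \imath_\theta=m_\theta(a)+\sum_n\big[-u_n(|z_n|^2-1)
 +2\theta_n\operatorname{Re}(a_n^*z_n)\big],
\]
and its mean and variance are
\begin{equation}\label{eq:mv}
 m_\theta(a)=\sum_n\big(-\ln\theta_n-u_n+\theta_n|a_n|^2\big),\qquad
 v_\theta(a)=\sum_n\big(u_n^2+2\theta_n^2|a_n|^2\big).
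\end{equation}
For infinitely many subchannels, the two laws are equivalent by Kakutani's
theorem, and the series converges almost surely and in $L^2$.

\begin{lem}\label{lem:be}
If $v=v_\theta(a)>0$, then for all real $x$,
\[
 \Big|\bP_a[\imath_\theta\le x]
 -\Phi\Big(\frac{x-m_\theta(a)}{\sqrt v}\Big)\Big|\le\frac8{\sqrt v}.
\]
\end{lem}
\begin{proof}
The characteristic function $\varphi$ of $\imath_\theta-m_\theta(a)$ satisfies
\[
 \ln\varphi(t)=\sum_n\Big[\jj tu_n-\ln(1+\jj tu_n)
 -\frac{t^2\theta_n^2|a_n|^2}{1+\jj tu_n}\Big].
\]
Hence
$|\ln\varphi(t)+vt^2/2|\le|t|^3\sum_n(u_n^3/3+u_n\theta_n^2|a_n|^2)\le v|t|^3/2$.
For $|t|\le\frac12$ it follows that
$|\varphi(t)-e^{-vt^2/2}|\le\frac12v|t|^3e^{-vt^2/4}$. Esseen's smoothing
inequality \cite[Ch.~XVI.3]{feller} now bounds the difference by
\[
 \frac1\pi\int_{\mathbb R}\frac{vt^2}2e^{-vt^2/4}\,dt
 +\frac{48}{\pi\sqrt{2\pi v}}\le\frac8{\sqrt v}.\qedhere
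\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:conv}]
Constants here depend only on $P_e$. Increasing $S$ by a constant changes the
asserted bound by a bounded amount, so we may assume that $\sV$ is large. We
may also assume $\sum_n\theta_n|a_n|^2=S$ for every codeword. To arrange this,
add a subchannel with $\theta=1$, put the unused energy there, and let the
decoder ignore it. With $U=\sum_nu_n^2$, we have $U\le S\le\sV$.

For a codeword $a$, put $D=\sum_n\theta_nu_n|a_n|^2-U$. Then $|D|\le\sV$, and
\eqref{eq:mv} gives
\[
 m_\theta(a)=\sC,\qquad v_\theta(a)=\sV-2D\le3\sV .
\]
Let $l=l(a)$ be $D/\sqrt{\sV}$ rounded toward zero. Put $t=l/(2\sqrt{\sV})$, so
that $|t|\le\frac12$. Define $\theta^{(l)}_n=\theta_n(1-tu_n)$. Since
$1-\theta_n^{(l)}=u_n(1+t\theta_n)\ge0$, this is again a permitted sequence.
Write $\imath_l$ and $\bQ_l$ for its information density and reference law, and
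$m$ and $\sigma^2$ for the mean and variance of $\imath_l$ under $\bP_a$.

From \eqref{eq:mv} and $-\ln(1-x)-x\le x^2$ for $|x|\le\frac12$,
\[
 m=\sC-tD+\sum_n\big[-\ln(1-tu_n)-tu_n\big]
 \le\sC-\frac{l^2}2+t^2\sV=\sC-\frac{l^2}4 .
\]
Comparing the variances term by term gives
$|\sigma-\sqrt{v_\theta(a)}|\le|t|\sqrt{v_\theta(a)}\le|l|$. Also
$|\sqrt{v_\theta(a)}-\sqrt{\sV}|\le2|D|/\sqrt{\sV}\le2|l|+2$. Thus
\[
 |\sigma-\sqrt{\sV}|\le3|l|+2,\qquad \sigma\le3\sqrt{\sV}.
\]
Let $K_1=11/\min_{[-q,1-q]}\Phi'$ and $\Lambda=\sC-q\sqrt{\sV}+K_2$. If the
constant $K_2$ is large enough, then for every codeword
\begin{equation}\label{eq:margin}
 \Lambda-|l|-m\ge-q\sigma+K_1+l^2/8 .
\end{equation}

We claim that
\begin{equation}\label{eq:tail}
 \bP_a[\imath_l\le\Lambda-|l|]\ge P_e+\sV^{-1/2}.
\end{equation}
If $\sigma\ge\sqrt{\sV}/2$, then $K_1/\sigma\le1$, and Lemma~\ref{lem:be} bounds
the probability below by $\Phi(-q+K_1/\sigma)-8/\sigma\ge P_e+3/\sigma$. If
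$\sigma<\sqrt{\sV}/2$, then $3|l|+2>\sqrt{\sV}/2$, so the right side of
\eqref{eq:margin} is at least $\sV/K$. Chebyshev's inequality then bounds the
probability below by $1-K/\sV$. This proves \eqref{eq:tail}.

Fix the shared randomness. A message with codeword $a$ and decoding set
$\mathcal D$ satisfies
\[
 \bP_a(\mathcal D)\le\bP_a[\imath_l>\Lambda-|l|]
 +e^{\Lambda-|l|}\,\bQ_l(\mathcal D).
\]
The decoding sets are disjoint, and $\sum_{l\in\mathbb Z}e^{-|l|}\le3$.
Averaging over the messages and the shared randomness gives
$1-P_e\le1-P_e-\sV^{-1/2}+3e^\Lambda/M$. Hence $M\le3\sqrt{\sV}\,e^\Lambda$.
\end{proof}

\section{Proof of Proposition \ref{prop:ach}}\label{app:ach}

We use the following result of Livshyts, Paouris and Pivovarov
\cite[Theorem~1.1]{lpp}, which sharpens a theorem of Rudelson and Vershynin
\cite{rv}. Suppose a random vector in $\mathbb R^N$ has independent coordinates
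with densities at most $\beta$. Then its orthogonal projection onto any subspace
of dimension $1\le k<N$ has density at most $(\sqrt2\beta)^k$ almost everywhere.

Let $\one$ be the all-ones vector. For a subspace $\cE$, let $\bP_\cE$ be the
probability law on $\{r\in(0,\infty)^N:r-\one\perp\cE\}$ with density
proportional to $\exp(-\sum_nr_n)$.

\begin{lem}\label{lem:slice}
Let $1\le k=\dim\cE\le N-2$ and $r\sim\bP_\cE$. The following hold with $K$
depending only on $k$.
\begin{enumerate}
\item[(a)] Let $\chi_n$ be positive and continuous on $(0,\infty)$, with
$\bar\chi_n=\int_0^\infty\chi_n(x)e^{-x}dx<\infty$ and
$\chi_n(x)e^{-x}\le\beta\bar\chi_n$. Then
$\E\prod_n\chi_n(r_n)\le(6\beta)^k\prod_n\bar\chi_n$.
\item[(b)] $\E|\langle w,r-\one\rangle|\le K\|w\|_2$ for all $w\in\mathbb R^N$.
\item[(c)] $\E r_n\ge1/K$ for all $n$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $F(r)=\prod_n\chi_n(r_n)e^{-r_n}/\bar\chi_n$ on the open orthant, and $F=0$
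elsewhere. For $v\in\cE$, let
$F_\cE(v)=\int_{\cE^\perp}F(\one+v+\xi)\,d\xi$. This function is lower
semicontinuous by Fatou's lemma, so the bound $F_\cE\le(\sqrt2\beta)^k$ holds at
every point.

Write $F^0$ for the case $\chi_n\equiv1$. Then $F^0_\cE$ is the density of a
vector $X$ with zero mean and identity covariance, and it is log-concave by
Pr\'ekopa's theorem. Jensen's inequality and the Gaussian bound on entropy give
\begin{equation}\label{eq:center}
 \ln F^0_\cE(0)\ge\E\ln F^0_\cE(X)\ge-\tfrac k2\ln(2\pi e).
\end{equation}
The expectation in (a) equals $\prod_n\bar\chi_n\cdot F_\cE(0)/F_\cE^0(0)$.
Since $2\sqrt{\pi e}<6$, (a) follows.

For (b), scale so that $\|w\|_2=\frac12$, and take $\chi_n(x)=e^{w_n(x-1)}$.
Then $\bar\chi_n=e^{-w_n}/(1-w_n)\le e^{w_n^2}$, and we may take
$\beta=\frac32$. So $\E e^{\langle w,r-\one\rangle}\le9^ke^{1/4}$. The same holds
for $-w$, which proves (b).

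For (c), let $e_n$ be the $n$th unit vector. If $e_n\in\cE$, then $r_n=1$.
Otherwise, let $e'$ be the projection of $e_n$ onto $\cE^\perp$, and let
$\cE'=\cE+\mathbb Re_n$. The density $\ell(x)$ of $r_n$ is proportional to
$F^0_{\cE'}((x-1)e'/\|e'\|_2^2)$. It is log-concave, and the two density bounds
above, applied to $\cE'$, give $\ell(x)\le6^{k+1}\ell(1)$. For $0<x<\frac12$ we
therefore have
\[
 \ell(x+\tfrac12)\ge\min\{\ell(x),\ell(1)\}\ge6^{-k-1}\ell(x).
\]
Integration gives $\bP[r_n\ge\frac12]\ge1/(1+6^{k+1})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ach}]
Constants here depend only on $P_e$, $\Gamma$ and $k$. Put
$\theta_n=1/(1+\gamma_n)$ and $u_n=\theta_n\gamma_n$. Then
\begin{equation}\label{eq:compare}
 \sV/2\le\sum_nu_n\le\sC\le\sum_n\gamma_n\le(1+\Gamma)\sV,\qquad \sV\le N .
\end{equation}
If $\sV$ is bounded, one codeword with unit moduli and independent uniform
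phases suffices. So assume that $\sV$ is large. Enlarge $\cE$ to contain $\one$
and $(u_n)$.

\emph{Step 1: the ensemble.}
The set $\mathcal P=\{w\in(0,\infty)^N:w-\one\perp\cE\}$ is a bounded,
relatively open neighborhood of $\one$ in $\one+\cE^\perp$. Hence the function
$\lambda\mapsto\int_{\mathcal P}e^{-\langle\lambda,w-\one\rangle}dw$ on
$\cE^\perp$ tends to infinity with $\|\lambda\|_2$, and it has a minimizer
$\lambda$. Draw $w\in\mathcal P$ with density proportional to
$e^{-\langle\lambda,w\rangle}$. The gradient vanishes at the minimizer, so
$\E w=\one$. Set $\tilde x_n=\sqrt{w_n}\,e^{\jj\phi_n}$ with independent uniform
phases, and draw $M$ such codewords independently. This ensemble is u.i.d.\ and
obeys the required constraints.

We next express it through conditioned exponential variables, in the manner of
\cite{barvinok}. The function $\sum_n\ln w_n-\langle\lambda,w\rangle$ tends to
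$-\infty$ at the relative boundary of $\mathcal P$, so it has a maximizer
$t\in\mathcal P$. At this point $(1/t_n)_n-\lambda\in\cE$. The density of $w$ is
therefore proportional to $\exp(-\sum_nw_n/t_n)$. Since $t\in\mathcal P$, the
vector $r=(w_n/t_n)_n$ has law $\bP_{\cE_t}$, where
$\cE_t=\{(t_n\xi_n)_n:\xi\in\cE\}$.

We have $\E r_n=1/t_n$. Lemma~\ref{lem:slice}(c) gives $t_n\le K$.
Lemma~\ref{lem:slice}(b), applied to the vector $\E r-\one$, gives
$\|\E r-\one\|_2\le K$. Hence $\|t-\one\|_2\le K$. Put
$\gamma_n'=\gamma_nt_n$ and $\theta_n'=1/(1+\gamma_n')$. Then
\[
 |a_n|^2=\gamma_n'r_n,\qquad \gamma'_n\le\Gamma',\qquad
 \|\gamma'-\gamma\|_2\le K,
\]
for a constant $\Gamma'\ge1$. Because $(u_n)\in\cE$ and $w,t\in\mathcal P$,
\begin{equation}\label{eq:orth}
 \sum_n\theta_n\gamma_n'(r_n-1)=0,\qquad
 \sum_n\theta_n(\gamma_n'-\gamma_n)=0 .
\end{equation}

\emph{Step 2: the transmitted codeword.}
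Write $\imath$, $m$ and $v$ for $\imath_{\theta'}$, $m_{\theta'}(a)$ and
$v_{\theta'}(a)$. By \eqref{eq:mv} and the first identity in \eqref{eq:orth},
\begin{align*}
 m&=\sum_n\ln(1+\gamma_n')+\sum_n(\theta_n'-\theta_n)\gamma_n'(r_n-1),\\
 v&=\sum_n(1-\theta_n'^2)+2\sum_n\theta_n'^2\gamma_n'(r_n-1).
\end{align*}
By Taylor's formula and the second identity in \eqref{eq:orth}, the first sum in
$m$ is within $\frac12\|\gamma'-\gamma\|_2^2$ of $\sC$. The first sum in $v$ is
within $2\|\gamma\|_2\|t-\one\|_2$ of $\sV$. By \eqref{eq:compare}, both
$\|\gamma\|_2$ and $\|\gamma'\|_2$ are at most $K\sqrt{\sV}$. Applying
Lemma~\ref{lem:slice}(b) to the second sums gives
\[
 \E|m-\sC|\le K,\qquad \E|v-\sV|\le K\sqrt{\sV}.
\]
In particular $\bP[v<\sV/2]\le K/\sqrt{\sV}$. When $v\ge\sV/2$, replacing
$(m,v)$ by $(\sC,\sV)$ changes $\Phi((x-m)/\sqrt v)$ by at most
$K|m-\sC|/\sqrt{\sV}+K|v-\sV|/\sV$, for every $x$. Averaging Lemma~\ref{lem:be}
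over the codeword now gives
\begin{equation}\label{eq:clt}
 \sup_x\Big|\bP[\imath(a;y)\le x]
 -\Phi\Big(\frac{x-\sC}{\sqrt{\sV}}\Big)\Big|\le\frac K{\sqrt{\sV}} .
\end{equation}

\emph{Step 3: a typical event.}
Let $\kappa_n=2|a_n||y_n|$. Let $Z_n=\kappa_n^2$ if $\kappa_n\le1$, and $Z_n=0$
otherwise. Put $Z(a,y)=\sum_nZ_n$. For the transmitted codeword, let
$\chi_n(x)$ be the expectation of $e^{-Z_n}$ over the noise when $r_n=x$. This
function is continuous with values in $[e^{-1},1]$, so
Lemma~\ref{lem:slice}(a) applies with $\beta=e$.

If $1/(64\Gamma')\le x\le1/(32\Gamma')$ and $1\le|z_n|\le2$, then $|a_n|<0.18$
and $0.82<|y_n|<2.18$. It follows that $\gamma_n'/(64\Gamma')\le\kappa_n^2\le1$.
This event has probability at least $1/K$ when $x$ is standard exponential, so
$\bar\chi_n\le e^{-\gamma_n'/K}$. By \eqref{eq:orth} and \eqref{eq:compare},
$\sum_n\gamma_n'\ge\sum_n\theta_n\gamma_n'=\sum_nu_n\ge\sV/2$. Thus
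$\E e^{-Z}\le Ke^{-2\zeta\sV}$ for a constant $\zeta>0$, and
\begin{equation}\label{eq:typ}
 \bP[Z(a,y)<\zeta\sV]\le Ke^{-\zeta\sV}.
\end{equation}

\emph{Step 4: a competing codeword.}
Fix any $y$, and draw $\bar a$ from the ensemble. Averaging
$e^{\imath(\bar a;y)}$ over the phases gives a product $\prod_n\chi_n(r_n)$,
with new positive continuous functions $\chi_n$. By Bayes' rule,
$\chi_n(x)e^{-x}$ is the conditional density of $|X|^2$ given
$\sqrt{\gamma_n'}X+z_n=y_n$, where $X\sim\mathcal{CN}(0,1)$. The conditional
density of $X$ is at most $(1+\gamma_n')/\pi$. Hence $\bar\chi_n=1$ and
$\chi_n(x)e^{-x}\le1+\Gamma'$, and Lemma~\ref{lem:slice}(a) gives
\begin{equation}\label{eq:ratio}
 \E\,e^{\imath(\bar a;y)}\le K .
\end{equation}

Now condition on $r$, which fixes $Z=Z(\bar a,y)$, and suppose $Z>0$. Up to a
constant, $\imath(\bar a;y)=\sum_n\kappa_n\cos\phi_n$ with independent uniform
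relative phases $\phi_n$. Tilt their law by $e^{\imath}$. The phases stay
independent. If $\kappa_n\le1$, the tilted density of $\phi_n$ is at least
$e^{-2}/(2\pi)$, so $\kappa_n\cos\phi_n$ is bounded by one and has variance at
least $e^{-2}\kappa_n^2/2$. Apply the Berry--Esseen theorem to these terms,
conditioning on the others. It shows that $\imath$ falls in any unit interval
with tilted probability at most $K/\sqrt Z$. Undoing the tilt and summing over
the intervals $[x+l,x+l+1)$, $l\ge0$, gives
\[
 \bP[\imath(\bar a;y)\ge x\mid r]\le
 \frac{Ke^{-x}}{\sqrt Z}\,\E[e^{\imath(\bar a;y)}\mid r].
\]
Together with \eqref{eq:ratio}, this yields, for all $x$ and $y$,
\begin{equation}\label{eq:pair}
 \bP[\imath(\bar a;y)\ge x,\ Z(\bar a,y)\ge\zeta\sV]
 \le K_3e^{-x}/\sqrt{\sV}.
\end{equation}

\emph{Step 5: decoding.}
Among the codewords with $Z\ge\zeta\sV$, the decoder selects one with the
largest $\imath$. Put $\Lambda=\ln(K_3M/\sqrt{\sV})$. The random-coding union
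argument \cite{ppv}, with \eqref{eq:typ} and \eqref{eq:pair}, bounds the BLER by
\[
 Ke^{-\zeta\sV}+\E\min\{1,e^{\Lambda-\imath(a;y)}\}
 =Ke^{-\zeta\sV}+\int_0^\infty e^{-x}\,\bP[\imath(a;y)\le\Lambda+x]\,dx .
\]
By \eqref{eq:clt}, this is at most
$\Phi((\Lambda-\sC)/\sqrt{\sV})+K/\sqrt{\sV}$. It is at most $P_e$ when
$\Lambda\le\sC-q\sqrt{\sV}-K_4$ for a suitable constant $K_4$. Take the largest
such integer $M$. Since $\sC\ge\sV/2$ is large, rounding costs at most $\ln2$.
\end{proof}

\section{PSWF Properties and Proofs of Theorems \ref{thm:opt} and
\ref{thm:rate}}\label{app:opt}

Let $\cB$ be the operator on $L^2[0,\Omega]$ with kernel $\sinc(t-t')$, where
$\sinc t=\sin(\pi t)/(\pi t)$. Then $\langle x,\cB x\rangle$ is the in-band
energy of $x$. The eigenfunctions of $\cB$ are the time-limited PSWFs. Its
eigenvalues $1>\mu_0\ge\mu_1\ge\cdots>0$ satisfy
\[
 \sum_n\mu_n=\Omega,\qquad
 \sum_n\mu_n(1-\mu_n)=\int_{\mathbb R}\min\{|t|,\Omega\}\sinc^2t\,dt
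 =O(\ln\Omega).
\]
For fixed $g\in(0,1)$, the formula of Basor and Widom \cite{bw} states that
\begin{equation}\label{eq:bw}
 \ln\det(I-g\cB)=\Omega\ln(1-g)+\frac{\ln^2(1-g)}{2\pi^2}\ln\Omega+O(1).
\end{equation}
It was also proved by Budylin and Buslaev. See \cite[eq.~(1.4)]{bdik}, whose
parameters $(s,v)$ equal $(\pi\Omega/2,-\frac12\ln(1-g))$ in our notation.

Put $\psi(\mu)=-\ln(1-g\mu)-g\mu$. Since $1-g=1/(1+s)$, \eqref{eq:bw} gives
\begin{equation}\label{eq:C0}
 \sC_0:=(g+b)\Omega+\sum_n\psi(\mu_n)=b\Omega-\ln\det(I-g\cB)
 =\Omega C^\star-\frac{\ln^2(1+s)}{2\pi^2}\ln\Omega+O(1).
\end{equation}
The right side of \eqref{eq:main} is thus $\Psi+O(1)$, where
$\Psi=\sC_0-q\sqrt{\Omega V^\star}+\frac12\ln\Omega$.

Let $\Theta=I-g\cB=(1-g)I+g(I-\cB)$. Every admissible $x$ satisfies
\begin{equation}\label{eq:lagr}
 \langle x,\Theta x\rangle\le(1-g)\rho\Omega+gb\Omega=(g+b)\Omega .
\end{equation}

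For a subspace $\cS$ of dimension $N$, choose an orthonormal basis that
diagonalizes the compression of $\cB$ to $\cS$. Let
$\nu_0\ge\dots\ge\nu_{N-1}$ be its eigenvalues, and set $\nu_n=0$ for $n\ge N$.
In this basis the channel is \eqref{eq:par}, and the in-band energy is
$\sum_n\nu_n|a_n|^2$. The min--max principle gives $\nu_n\le\mu_n$. Define the
\emph{deficiency} of $\cS$ as $d=\sum_n(\mu_n-\nu_n)$.

If $F$ is Lipschitz on $[0,1]$ and $F(0)=0$, then
$F(\mu)-F(1)\mu=O(\mu(1-\mu))$. Hence
\begin{equation}\label{eq:trace}
 \sum_nF(\mu_n)=F(1)\Omega+O(\ln\Omega),\qquad
 \sum_nF(\nu_n)=F(1)\Omega+O(d+\ln\Omega).
\end{equation}
We also use the function $h(x)=2x-1+(1+x)^{-2}$ on $[0,\infty)$. It satisfies
$h(0)=0$, $0\le h'(x)\le\min\{2,6x\}$ and $0\le h''\le6$. Whenever
$\sum_n\gamma_n=\rho\Omega$, the quantity $\sV$ in \eqref{eq:na} obeys
\begin{equation}\label{eq:h}
 \sV-\Omega V^\star=\Omega h(s)-\sum_nh(\gamma_n).
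\end{equation}

\begin{lem}\label{lem:sub}
For large $\Omega$, every subspace $\cS$ of dimension $N$ and deficiency $d$
satisfies
\begin{align}
 \ln M^\star(\Omega;\cS)&\le\Psi-\frac{b^2\Omega^2}{5N}+K
 \qquad\text{if }N\ge b\Omega,\label{eq:subup}\\
 \ln M^\star(\Omega;\cS)&\ge\Psi-K\Big(1+d+\frac{\Omega^2}N\Big).
 \label{eq:sublow}
\end{align}
Moreover, $\ln M^\star(\Omega)\le\Psi+K$.
\end{lem}
\begin{proof}
\emph{Upper bounds.}
Let $\eta=b\Omega/(2N)\le\frac12$. For $n<N$ put
\[
 \theta_n=(1-\eta)(1-g\nu_n),\qquad u_n=\eta+(1-\eta)g\nu_n,\qquad
 S=(1-\eta)(g+b)\Omega .
\]
Then $\sum_nu_n\le b\Omega/2+(1-\eta)g\Omega\le S$. By \eqref{eq:lagr},
Proposition~\ref{prop:conv} applies. We have
$-\ln\theta_n-u_n\le\eta^2+\psi(\nu_n)+\eta g\nu_n$, and the function
$\psi(\mu)-g^2\mu^2/2$ is increasing. With
$d_2=\sum_{n\ge0}(\mu_n^2-\nu_n^2)\ge0$, this gives
\[
 \sC\le\sC_0+N\eta^2-\eta b\Omega-\frac{g^2d_2}2
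 =\sC_0-\frac{b^2\Omega^2}{4N}-\frac{g^2d_2}2 .
\]
Since $V^\star=2g-g^2+2b$, we also have
\[
 \sV=2S-\sum_nu_n^2=\Omega V^\star+g^2d_2+O(\Omega^2/N+\ln\Omega).
\]
Therefore
$|\sqrt{\sV}-\sqrt{\Omega V^\star}|\le K(d_2+\Omega^2/N+\ln\Omega)/\sqrt\Omega$.
For large $\Omega$, the product of this error with $|q|$ is at most
$g^2d_2/2+b^2\Omega^2/(20N)+1$. As $\sV\le2S\le K\Omega$, \eqref{eq:subup}
follows. For the whole space, use the same argument in the PSWF basis, with
$\eta=0$ and $\nu_n=\mu_n$.

\emph{Lower bound.}
Let $\mathcal R=1+d+\Omega^2/N$. We may assume that $d/\Omega$ and $\Omega/N$
are below a small constant. Otherwise the right side of \eqref{eq:sublow} is
negative for a suitable $K$. For $n<N$ put
\[
 \gamma_n^0=\frac{g\nu_n}{1-g\nu_n}\in[0,s],\qquad
 \gamma_n=(1+\alpha)\gamma_n^0+\beta\,\frac\Omega N .
\]
We choose $\alpha$ and $\beta$ so that
\begin{equation}\label{eq:two}
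 \sum_n\gamma_n=\rho\Omega,\qquad \sum_n\nu_n\gamma_n=s\Omega .
\end{equation}
Let $\delta=(d+\ln\Omega)/\Omega+\Omega/N$, which is small. By
\eqref{eq:trace}, both $\sum_n\gamma_n^0$ and $\sum_n\nu_n\gamma_n^0$ equal
$\Omega(s+O(\delta))$. So \eqref{eq:two} reads
\[
 \left[\begin{pmatrix}s&1\\ s&0\end{pmatrix}+O(\delta)\right]
 \begin{pmatrix}\alpha\\ \beta\end{pmatrix}
 =\begin{pmatrix}b\\ 0\end{pmatrix}+O(\delta).
\]
Its solution has $\alpha=O(\delta)$ and $\beta=b+O(\delta)$. Thus
$0<\gamma_n\le K$, and
\[
 \|\gamma-\gamma^0\|_2^2\le K(\delta^2\Omega+\Omega^2/N)\le K\mathcal R .
\]
Apply Proposition~\ref{prop:ach} with $\cE$ spanned by $(\gamma_n)$ and
$(\nu_n\gamma_n)$. By \eqref{eq:two}, every codeword meets both constraints in
\eqref{eq:adm} with equality.

It remains to estimate $\sC$ and $\sV$. We have $1/(1+\gamma_n^0)=1-g\nu_n$ and
$\sum_n(1-g\nu_n)\gamma_n=(g+b)\Omega$. Taylor expansion about $\gamma^0$ gives
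\[
 \sC\ge(g+b)\Omega+\sum_n\psi(\nu_n)-\tfrac12\|\gamma-\gamma^0\|_2^2
 \ge\sC_0-K\mathcal R,
\]
because $\psi$ is Lipschitz. Next,
$|h(\gamma_n)-h(\gamma_n^0)|\le6\gamma_n^0|\gamma_n-\gamma_n^0|
+3(\gamma_n-\gamma_n^0)^2$. By \eqref{eq:h}, \eqref{eq:trace} and the
Cauchy--Schwarz inequality,
$|\sV-\Omega V^\star|\le K(\sqrt{\Omega\mathcal R}+\mathcal R)$. Hence
$|\sqrt{\sV}-\sqrt{\Omega V^\star}|\le K\mathcal R$. Finally, $\sV\ge\Omega/K$
by \eqref{eq:compare}. This proves \eqref{eq:sublow}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
The upper bound is the last claim of Lemma~\ref{lem:sub}. For the lower bound,
apply \eqref{eq:sublow} to the span of the first $N$ PSWFs, with $N\ge\Omega^2$
so large that $d\le1$. Then use \eqref{eq:C0}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
For (a), enlarge $\cS$ to dimension $\lceil b\Omega\rceil$ if necessary, and
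combine \eqref{eq:subup} with Theorem~\ref{thm:opt}.

In (b) we have $\Delta\le T$ and $(\Omega-c)/\Delta<N\le\Omega/\Delta+1$. The
lower bound follows from (a), and $\Omega^2/N\le K\tau\Omega$. By
\eqref{eq:sublow}, it suffices to show that $d\le K(1+\Omega\Delta^2)$.

Let $e_f(t)=e^{2\pi\jj ft}$ on $[0,\Omega]$. Since $\cB=\int_Be_fe_f^*\,df$,
\[
 d=\int_B\dist^2(e_f,\cS_{p,\tau})\,df .
\]
For $f\in B$, consider
$x_f=\Delta\sum_{n=0}^{N-1}e^{2\pi\jj fn\Delta}p_n\in\cS_{p,\tau}$. It is
bounded by $(c+T)\sup|p|$. For $c\le t\le\Omega-c$, the sum may be extended to
all integers $n$. Then $e^{-2\pi\jj ft}x_f(t)$ is a Riemann sum of mesh $\Delta$
for $\hat p(f)=\int p(t')e^{-2\pi\jj ft'}dt'$. Its error is at most $\Delta$
times the total variation of the integrand, hence at most $K\Delta$. Since
$\min_B|\hat p|>0$, we obtain $\|e_f-x_f/\hat p(f)\|^2\le K(1+\Omega\Delta^2)$
uniformly on $B$.
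\end{proof}

\section{Proof of Theorem \ref{thm:pulse}}\label{app:pulse}

Let $\Sigma=(\rho\Omega/N)\sum_np_np_n^*$ be the covariance operator of the
u.i.d.\ waveform. Its nonzero eigenvalues are the $\gamma_n$, so
$\sC=\ln\det(I+\Sigma)$. We have $\tr\Sigma=\rho\Omega$, and
\eqref{eq:pulseoob} gives $\tr\Theta\Sigma\le(g+b)\Omega$ as in
\eqref{eq:lagr}. Put
\[
 \cL=\Omega C^\star-\sC .
\]
Below, $\|\cdot\|$ and $\|\cdot\|_\HS$ denote the operator and Hilbert--Schmidt
norms of an operator.

\emph{Step 1: a small loss forces $\Sigma$ to be close to $s\cB$.}
Let $A=\Theta^{1/2}(I+\Sigma)\Theta^{1/2}$, with eigenvalues $\alpha_n>0$. The
operator $A-I$ is of trace class, and
\begin{equation}\label{eq:div}
 0\le\sum_n(\alpha_n-1-\ln\alpha_n)
 =\tr\Theta\Sigma-g\Omega-\ln\det\Theta-\sC\le\sC_0-\sC .
\end{equation}
By \eqref{eq:C0}, for large $\Omega$ this gives $\cL\ge(\ln\Omega)/K$ and
$\sC_0-\sC\le\cL$.

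For $x>0$ we have $x-1-\ln x\ge\frac14\min\{|x-1|,|x-1|^2\}$. Split the
eigenvalues according to whether $|\alpha_n-1|>1$. This writes $A-I$ as an
operator of trace norm at most $4\cL$ plus an operator of Hilbert--Schmidt norm
at most $2\sqrt\cL$. Moreover,
\[
 \Sigma-s\cB=\Theta^{-1/2}(A-I)\Theta^{-1/2}+(\Theta^{-1}-I-s\cB).
\]
Here $\|\Theta^{-1}\|\le1+s$, and the last term has trace norm $O(\ln\Omega)$ by
\eqref{eq:trace}. So every Hilbert--Schmidt operator $J$ satisfies
\begin{equation}\label{eq:test}
 |\tr J(\Sigma-s\cB)|\le K\big(\cL\|J\|+\sqrt\cL\,\|J\|_\HS\big).
\end{equation}

\emph{Step 2: from $\cL$ to $G$.}
Since $h$ is convex, Klein's trace inequality gives
\[
 \tr h'(s\cB)(\Sigma-s\cB)\le\tr h(\Sigma)-\tr h(s\cB)
 \le\tr h'(\Sigma)(\Sigma-s\cB).
\]
Both $h'(s\cB)$ and $h'(\Sigma)$ have operator norm at most $2$. Their squared
Hilbert--Schmidt norms are at most $12\rho\Omega$, because $h'(x)^2\le12x$. By
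\eqref{eq:test}, \eqref{eq:trace} and \eqref{eq:h}, we get
$|\sV-\Omega V^\star|\le K(\cL+\sqrt{\cL\Omega})$. As $\cL\le\Omega C^\star$, it
follows that $|\sqrt{\sV}-\sqrt{\Omega V^\star}|\le K\sqrt\cL$.
Theorem~\ref{thm:opt} now yields
\begin{equation}\label{eq:GL}
 G=\cL+O(\sqrt\cL+\ln\Omega).
\end{equation}

\emph{Step 3: short pulses.}
Suppose $c\le\sqrt\Omega$, and let $m=\lceil c\rceil$. Let $J$ have kernel
$\sinc(t-t')$ where $m<|t-t'|<2m$, and zero elsewhere. Then
$\|J\|\le2\int_m^{2m}dt/(\pi t)<1$, and
\[
 \tr J\cB=\|J\|_\HS^2=2\int_m^{2m}(\Omega-t)\sinc^2t\,dt
 \ge\frac{\Omega-2m}{4\pi^2m}.
\]
The kernel of $\Sigma$ vanishes for $|t-t'|>c$, so $\tr J\Sigma=0$. Thus
\eqref{eq:test} gives $s\|J\|_\HS^2\le K(\cL+\sqrt\cL\|J\|_\HS)$, which implies
$\|J\|_\HS^2\le K\cL$. Therefore
\begin{equation}\label{eq:short}
 \cL\ge\frac{\Omega}{K(1+c)}\qquad\text{for }c\le\sqrt\Omega .
\end{equation}

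\emph{Step 4: long pulses.}
Suppose $\sqrt\Omega<c\le\Omega$, and put $\Omega'=\Omega-c+1$. All shifts
$n\Delta$ lie in $[0,\Omega']$. Let $E_t(f)=e^{-2\pi\jj ft}$, viewed as an
element of $L^2(B)$. The operator $\int_0^{\Omega'}E_tE_t^*\,dt$ has the PSWF
eigenvalues $\mu_n'$ for TBP $\Omega'$. Karnik, Romberg and Davenport
\cite[Corollary~3]{krd} proved that
\[
 \mu_n'\le10\exp\Big(-\frac{\pi^2(n-\lceil\Omega'\rceil-6)}
 {2\ln(50\Omega'+25)}\Big)\qquad\text{for }n\ge\lceil\Omega'\rceil .
\]
Hence $\sum_{n\ge r}\mu_n'\le\Omega^{-3}$ for some integer
$r\le\Omega-c+K\ln^2\Omega$.

Let $\mathcal W$ be the span of the first $r$ eigenfunctions, and let
$\delta(t)=\dist(E_t,\mathcal W)$. Then
$\int_0^{\Omega'}\delta(t)^2dt\le\Omega^{-3}$. The function $\delta$ is at most
one and is $2$-Lipschitz. So for each $t\in[0,\Omega']$ it is at least
$\delta(t)/2$ on a subinterval of length $\delta(t)/4$. This gives
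$\delta(t)^3/16\le\Omega^{-3}$, and so $\delta(t)\le3/\Omega$.

Let $\Pi$ be the orthogonal projection of $L^2(\mathbb R)$ onto the functions
whose Fourier transforms lie in $\hat p\,\mathcal W$, extended by zero outside
$B$. Its rank is at most $r$. Since $|\hat p|^2\le c\le\Omega$,
\[
 \|(I-\Pi)p_n\|^2\le\epsilon_W+9/\Omega,\qquad
 \tr(I-\Pi)\Sigma\le b\Omega+9\rho .
\]
Regard $\Sigma$ as an operator on $L^2(\mathbb R)$, and apply
$\ln\det A\le\tr(A-I)$ with $\Theta$ replaced by $I-g\Pi$ in the definition of
$A$. Since $\ln(1+s)>g$, the result is
\[
 \sC\le r\big(\ln(1+s)-g\big)+(g+b)\Omega+9\rho .
\]
Therefore
\begin{equation}\label{eq:long}
 \cL\ge(\Omega-r)\big(\ln(1+s)-g\big)-9\rho\ge c/K
 \qquad\text{for }c>\sqrt\Omega .
\end{equation}
Together, \eqref{eq:short} and \eqref{eq:long} give
$\cL\ge(c+\Omega/(1+c))/K$ for every $c$. In particular
$\cL\ge\sqrt\Omega/K$, so \eqref{eq:GL} gives $G\ge\cL/2$ for large $\Omega$.
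This proves (a).

\emph{Step 5: construction of a pulse.}
Let $c=\sqrt\Omega$ and $\Delta=1/(4c)$. Fix an even Schwartz function
$\omega\ge0$ of integral one whose inverse Fourier transform is supported in
$[-\frac12,\frac12]$. For example, normalize the squared transform of a smooth
even bump on $[-\frac14,\frac14]$. Put
\[
 \omega_c(f)=c\,\omega(cf),\qquad K_0=4s\int|f|\,\omega(f)\,df,\qquad
 b'=b-\frac{K_0}c\Big(1+\frac bs\Big).
\]
Let $F$ equal $\sqrt s$ on $B$, equal $\sqrt{b'/(2c-1)}$ for
$\frac12<|f|\le c$, and vanish elsewhere. For large $\Omega$ we have $b'>0$ and
$0\le F\le\sqrt s$, and $F$ has total variation $2\sqrt s$. The function
$\tilde F=F*\omega_c$ therefore satisfies $0\le\tilde F\le\sqrt s$ and
\begin{equation}\label{eq:smooth}
 \int|\tilde F^2-F^2|\le2\sqrt s\int|\tilde F-F|\le K_0/c .
\end{equation}
Its inverse Fourier transform is real and supported in $[-c/2,c/2]$. Delay it by
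$c/2$ and normalize its energy to obtain $p$. Then
$\rho|\hat p|^2=\alpha\tilde F^2$ with $1\le\alpha\le1+O(1/c)$, by
\eqref{eq:smooth} and $\int F^2=s+b'$. The ratio of the OOB energy of $p$ to its
in-band energy is at most $(b'+K_0/c)/(s-K_0/c)=b/s$. So \eqref{eq:pulseoob}
holds.

The Toeplitz matrix $(\rho\Omega/N)\mathbf H$ has the symbol
\[
 \sigma(f)=\frac{\alpha\Omega}{N\Delta}\sum_{l\in\mathbb Z}\tilde F(f-4cl)^2,
 \qquad |f|\le2c .
\]
The translates $F(\cdot-4cl)$ have disjoint supports, so
$\sum_l\tilde F(f-4cl)\le\sqrt s$. Also $\Omega-c<N\Delta\le\Omega$. Hence
$\tilde F^2\le\sigma\le2s$ for large $\Omega$.

Each eigenvalue has the form $\gamma_n=\Delta\int_{-2c}^{2c}\sigma|U_n|^2df$,
where $U_n$ is the trigonometric polynomial whose coefficients form the $n$th
unit eigenvector. These polynomials satisfy
$\Delta\int_{-2c}^{2c}|U_n|^2df=1$ and $\sum_n|U_n|^2=N$. Thus $\gamma_n\le2s$.
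Jensen's inequality and \eqref{eq:smooth} give
\[
 \sC\ge N\Delta\int_{-2c}^{2c}\ln(1+\sigma)\,df
 \ge(\Omega-c)\Big(\ln(1+s)+b'-\frac{b'^2}{4c-2}-\frac{K_0}c\Big)
 \ge\Omega C^\star-K\sqrt\Omega .
\]
So $\cL\le K\sqrt\Omega$, and \eqref{eq:GL} proves (b).\hfill$\square$

\end{document}
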